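\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\begin{abstract}
Transformation-based methods let a plant outsource model predictive control at the price of a few matrix multiplications. The method of Sultangazin and Tabuada hides the control problem within its isomorphism class. In this paper, we determine how much communication it takes to hide more. We consider linear-quadratic tracking problems with $n\ge2$ states, $m\le n$ inputs, $h\ge m+2$ constraints per stage and horizon $N$, in which the state, the references and the constraint bounds are online data. We allow every protocol over the reals in which the plant applies affine maps, the cloud applies piecewise affine maps, and the optimal input is recovered exactly. We prove that if the protocol exchanges $s$ numbers in $T$ rounds and $2T\log_2 s\le N/(64n)-n-2$, then a computationally unbounded cloud can determine generic dynamics, cost and constraint matrices up to isomorphism, rescaling and finitely many alternatives. Conversely, one round with $2^{O(hN)}$ numbers statistically hides both the matrices and the online data. Thus, in this model, with $n,m,h$ and $T$ fixed, adding a single dimension to the cloud's uncertainty about the matrices requires communication $2^{\Theta(N)}$, and so does hiding everything.
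\end{abstract}

\title[The cost of hiding more than an isomorphism]{The cost of hiding more than an isomorphism in exact affine protocols for control over the cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

\subsection{Motivation}

A plant that delegates Model Predictive Control (MPC) to the cloud asks a third party to solve a constrained optimization problem at every sampling instant. That problem contains the model of the plant, its objective and its operating limits. Encryption can protect sensitive data (see, e.g., \cite{alexandru}), but it puts cryptographic computations inside the feedback loop. Adding noise is cheaper, but it perturbs the control input.

Transformation-based methods promise to avoid both drawbacks. The plant disguises its problem with secret affine maps, the cloud solves the disguised problem, and the plant recovers the exact optimal input with another affine map. Sultangazin and Tabuada \cite{ST} took these maps to be isomorphisms of control systems. They showed that the cloud cannot tell isomorphic problems apart, and they measured privacy by the dimension of the set of problems that the cloud considers possible.

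An isomorphism does not hide its own invariants, and a constrained control problem has many of them. One may hope that a better transformation would do so. The plant could embed its problem in a much larger one, add spurious variables and constraints, inject noise that it later cancels, or talk to the cloud several times per sample. The basic question about the approach is whether any such design, at a reasonable cost, hides more than an isomorphism does.

\subsection{Related work}

Earlier work consists of constructions, attacks on those constructions, and a few impossibility results.

Disguises of optimization problems were studied for linear programs \cite{dreier} and placed in a general framework in \cite{weeraddana}. In control, the method of \cite{ST} was followed by affine masking for nonlinear MPC \cite{zhang} and by immersion-based coding \cite{hayati}, which protects signals by raising their dimension and adding removable noise.

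The work closest to ours is that of Hosseinalizadeh, Schl\"uter, Schulze Darup and Monshizadeh \cite{HSSM}. They showed that a cloud which knows that the cost has no cross terms recovers the poles of the plant from the messages of \cite{ST}. They extended this attack to several higher-dimensional and time-varying variants, and they also analyzed the dense form of MPC. Random affine transformations were examined from a cryptographic viewpoint in \cite{schluter}, and invariants of randomly transformed quadratic programs were studied in \cite{binfet}. Each of these analyses starts from the formulas of a particular transformation, and so leaves room for a different one.

For linear programming, Laud and Pankova \cite{laud} introduced an indistinguishability requirement and found that transformations of the kinds in use cannot meet it. The general question of what can be hidden from a powerful server goes back to Abadi, Feigenbaum and Kilian \cite{AFK}. We know of no earlier result that identifies what all exact affine protocols for MPC must reveal, or that relates this leakage to their communication.

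\subsection{Contributions}

We study exact protocols over the reals in which the plant is affine in the online data (state, references and bounds) and the cloud is piecewise affine. No relation is assumed between the cloud's computation and the original problem. For $n\ge2$ states, $m\le n$ inputs and $h\ge m+2$ constraints per stage, we prove the following.
\begin{enumerate}
\item Below an explicit threshold, exponential in the horizon $N$ for a fixed number of rounds, every such protocol reveals generic matrices $(A,B,M,D)$ up to isomorphism, rescaling and finitely many alternatives (Theorem \ref{th:main}). In this range, isomorphisms and rescalings give the largest possible dimension of uncertainty about generic matrices.
\item The exponential order is correct: one round of size $2^{O(hN)}$ statistically hides the matrices and the online data (Theorem \ref{th:upper}).
\item Below the threshold, no such protocol is differentially private with respect to the matrices (Corollary \ref{th:dp}). Moreover, for generic problems, the attack of \cite{HSSM} on the poles extends to all of these protocols, up to a finite list (Corollary \ref{th:side}).
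\end{enumerate}

The lower bound concerns the information available to the cloud, not the time needed to extract it. It is asymptotic, and its constants make it uninformative for short horizons. It does not apply to approximate or computationally secure protocols, or to protocols designed for one fixed choice of references and bounds.

The proof has three parts. A small protocol confines the gains of the control law to a low-dimensional linear space that the cloud knows. This is a dimension count in the spirit of Shoup and Smolensky \cite{shoup} and Raz \cite{raz}. Next, we build exponentially many active sets whose gains are proportional to $1/(\varphi+\sum_j w_j\xi^j)$, where $w$ is a string of bits and $\varphi,\xi$ are invariants of the problem. Finally, we show that these functions span a space of exponential dimension on every algebraic curve along which the invariants vary, whatever its degree or genus.

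\section{Problem Definition}
\label{sec:problem}

\subsection{Plant, cost and constraints}

Throughout, $n\ge2$, $1\le m\le n$ and $h\ge m+2$. A \emph{control problem} is a quadruple $\theta=(A,B,M,D)$, where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $M\in\R^{(n+m)\times(n+m)}$ is symmetric positive definite, and $D\in\R^{h\times(n+m)}$ has rows $d_1,\dots,d_h$. The set of control problems is denoted by $\Theta$. Writing $\eta_k=(x_k,u_k)$, the plant needs to solve:
\begin{equation}
\label{eq:mpc}
\begin{aligned}
\min_{u_0,\dots,u_{N-1}}\quad &\sum_{k=0}^{N-1}(\eta_k-\eta_k^*)^TM(\eta_k-\eta_k^*)\\
\text{subject to}\quad &x_{k+1}=Ax_k+Bu_k,\qquad D\eta_k\le b_k,\qquad 0\le k<N.
\end{aligned}
\end{equation}
The measured state, the references and the bounds form the \emph{online data} $p=(x_0,\eta^*,b)$. When $p$ is feasible, \eqref{eq:mpc} has a unique minimizer, whose first input we denote by $\kappa_\theta(p)$. The control law $\kappa_\theta$ is piecewise affine \cite{bemporad}.

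We call $\theta$ \emph{box-constrained} if $D=\left[\begin{smallmatrix}0&\Id\\A&B\end{smallmatrix}\right]$, so that the constraints bound the entries of $u_k$ and $x_{k+1}$. Lower bounds are discussed in Remark \ref{rem:variants}.

\subsection{Protocols and attack model}

As in \cite{ST}, the cloud follows the protocol and tries to learn from what it sees. During handshaking, the plant tells the cloud which function to compute. During execution, the plant sends arguments and receives values.

We call a map \emph{piecewise affine} if there are finitely many affine maps, its \emph{pieces}, such that it agrees with one of them at every point. Continuity is not required. Examples are ReLU networks, finite lookup tables, and the minimizer of a strictly convex quadratic program as a function of its linear term and right-hand sides (extended by zero where the program is infeasible).

\begin{definition}
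A \emph{cloud map} with $T$ rounds is a tuple $f=(f_1,\dots,f_T)$ of piecewise affine maps. A \emph{key} is a tuple $(E_1,\dots,E_{T+1})$ of affine maps. On online data $p$, the messages $y_t$ and replies $r_t$ are:
\begin{equation}
\label{eq:protocol}
y_t=E_t(p,r_1,\dots,r_{t-1}),\qquad r_t=f_t(y_1,\dots,y_t),\qquad 1\le t\le T,
\end{equation}
and the output is $E_{T+1}(p,r_1,\dots,r_T)$. The \emph{size} $s\ge2$ of $f$ is the sum of the dimensions of all messages and replies.
\end{definition}

\begin{definition}
A cloud map $f$ \emph{serves} $\theta$ with $K$ keys if there are $K$ keys such that, for almost every feasible $p$, at least one of them gives the output $\kappa_\theta(p)$. The \emph{uncertainty set} $\U_K(f)$ is the set of all $\theta\in\Theta$ that $f$ serves with $K$ keys.
\end{definition}

The usual case is $T=K=1$. Taking $K=2^k$ covers a plant that also makes $k$ binary decisions per sample, such as comparisons. The cloud map and the keys may be random, may depend on $\theta$ in any way, and may be redrawn at each sample. Removable noise is part of the constant terms of the key. We place no limit on offline computation, on the length of the handshake, or on the number of pieces of $f$.

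The cloud knows $f$ and knows that the protocol is correct. Hence it knows that $\theta\in\U_K(f)$. Anything else that it observes can only reduce its uncertainty.

\begin{problem}
\label{prob}
How large can $\U_K(f)$ be for given $s$, $T$ and $K$? In particular, when can its dimension exceed that of an isomorphism class?
\end{problem}

We address Problem \ref{prob} in Section \ref{sec:limits}, using invariants that we construct in Section \ref{sec:iso}.

\section{Isomorphisms and invariants of control problems}
\label{sec:iso}

\subsection{Equivalent problems}

We use the linear isomorphisms of \cite{ST}, together with the obvious rescalings of the cost and the constraints.

\begin{definition}
\label{def:equiv}
Problems $\theta$ and $\theta'$ are \emph{equivalent} if there are invertible $P$ and $G$, a matrix $F$, a scalar $t>0$ and a positive diagonal matrix $\Delta$ such that:
\[
\theta'=\bigl(P(A-BG^{-1}F)P^{-1},\ PBG^{-1},\ tL^{-T}ML^{-1},\ \Delta DL^{-1}\bigr),\qquad
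L=\begin{bmatrix}P&0\\F&G\end{bmatrix}.
\]
The equivalence class of $\theta$ is denoted by $[\theta]$.
\end{definition}

The change of variables $\eta_k'=L\eta_k$ gives:
\begin{equation}
\label{eq:iso}
\kappa_\theta(x_0,\eta^*,b)=G^{-1}\bigl(\kappa_{\theta'}(Px_0,L\eta^*,\Delta b)-Fx_0\bigr),
\end{equation}
where $L$ and $\Delta$ act stage by stage. These maps can be absorbed into a key, so $\U_K(f)$ is always a union of classes.

Equation \eqref{eq:iso} is also the protocol of \cite{ST}, with $f=\kappa_{\theta'}$ and with the references and bounds sent online instead of during handshaking. It has $T=K=1$ and $s=n+m+N(n+m+h)$, and all members of $[\theta]$ can produce the same messages.

\subsection{Regular problems}

A \emph{pattern} is a finite sequence $(S_0,\dots,S_{\ell-1})$ of subsets of $\{1,\dots,h\}$. A trajectory \emph{follows} it if $d_i\eta_k=0$ whenever $i\in S_k$. We concatenate patterns by juxtaposition, with time running from left to right, and use powers for repetition.

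A pattern $\beta$ is a \emph{block} if exactly one trajectory follows it from each initial state $x$. We write its final state $x_\ell$ as $\Phi_\beta x$ and its cost $\sum_{k<\ell}\eta_k^TM\eta_k$ as $x^TQ_\beta x$, with $Q_\beta$ symmetric. The matrix $\Phi_\beta$ does not depend on $M$, and $Q_\beta$ is linear in $M$.

We now introduce five conditions on $\theta$. Let $D_u$ consist of the last $m$ columns of $D$.
\begin{itemize}
\item[(C1)] $B$ has rank $m$, any $m+2$ rows of $D$ are linearly independent, and all $m\times m$ minors of $D_u$ are nonzero.
\end{itemize}
A subset $I\subset\{1,\dots,h\}$ with $m$ elements is a \emph{letter}, and a sequence of letters is a \emph{word}. Under (C1), every word is a block. We single out the sets:
\[
I_-=\{1,\dots,m-1\},\quad I_1=I_-\cup\{m\},\quad I_2=I_-\cup\{m+1\},\quad I_+=I_1\cup I_2,
\]
and write $A_1=\Phi_{I_1}$ and $A_2=\Phi_{I_2}$. A stage $\eta=(x,u)$ that follows $I_-$ is determined by $x$ and the scalar $\bar u=d_m\eta$. For such stages:
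\[
Ax+Bu=A_1x+g\bar u,\qquad d_{m+1}\eta=cx+\chi\bar u,
\]
for some column $g$, row $c$ and scalar $\chi\ne0$. In particular, $A_2=A_1-gc/\chi$.
\begin{itemize}
\item[(C2)] $A_1$ is invertible, and so are the matrices $[cA_1^{i+j}g]_{0\le i,j<k}$ for $k=n-1$ and $k=n$.
\item[(C3)] If $\mu_1,\dots,\mu_n$ are the eigenvalues of $A_1$, the products $\mu_i\mu_j$ with $i\le j$ are distinct, and none of them equals a product of two (possibly equal) eigenvalues of $A_2$.
\end{itemize}
By (C2), $(A_1,g)$ is controllable and $(c,A_1)$ is observable. Let $\nu$ be the row vector defined by:
\begin{equation}
\label{eq:nu}
\nu g=1,\qquad \nu A_1^{-k}g=0,\quad 1\le k\le n-1.
\end{equation}
The next result provides a block that forces the state onto a line.

\begin{lemma}
\label{th:reset}
Under \textup{(C1)} and \textup{(C2)}, the pattern $\rho=I_-^{n-1}I_+^{n-1}$ is a block and $\Phi_\rho=z\nu$. Here $z=A_1^{n-1}\hat z$, where $\hat z$ is the unique solution of:
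\[
\nu A_1^{1-n}\hat z=1,\qquad cA_1^k\hat z=0,\quad 0\le k\le n-2.
\]
Moreover, $(A_1,z)$ is controllable and $(\nu,A_1)$ is observable.
\end{lemma}

\begin{proof}
Let $\mathcal{G}=\operatorname{span}\{g,\dots,A_1^{n-2}g\}=\ker\nu A_1^{1-n}$. Starting from $x$, the first $n-1$ stages reach each point of $A_1^{n-1}x+\mathcal{G}$ in exactly one way. The last $n-1$ stages can be followed if and only if $cA_1^kx_{n-1}=0$ for $0\le k\le n-2$, and they then multiply the state by $A_1^{n-1}$. By (C2) with $k=n-1$, these equations define a line complementary to $\mathcal{G}$. Hence $\hat z$ is well defined, $x_{n-1}=(\nu x)\hat z$, and $\Phi_\rho=z\nu$.

Observability of $(c,A_1)$ gives $cA_1^{n-1}\hat z\ne0$, so $[cA_1^{i+j}\hat z]_{0\le i,j<n}$ is anti-triangular and invertible. Thus $(A_1,\hat z)$ is controllable, and so is $(A_1,z)$. By \eqref{eq:nu}, $[\nu A_1^{i-j}g]_{0\le i,j<n}$ is triangular with unit diagonal, so $(\nu,A_1)$ is observable.
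\end{proof}

For a word $\sigma$, define $\lambda_\sigma=\nu\Phi_\sigma z=\operatorname{tr}\Phi_{\sigma\rho}$. The block $\sigma\rho$ takes $z$ to $\lambda_\sigma z$. Let:
\[
\lambda_0=\nu z,\qquad \lambda_1=\nu A_1z,\qquad q_0=z^TQ_\rho z,\qquad q_1=z^TQ_{I_1\rho}z.
\]
We shall encode a bit by one of the two blocks:
\[
\beta_0=\rho I_1\rho,\qquad \beta_1=I_1\rho\rho.
\]
Both have length $4n-3$ and take $z$ to $\lambda_0\lambda_1z$. Their costs from $z$ are $q_0+\lambda_0^2q_1$ and $q_1+\lambda_1^2q_0$, which differ by:
\begin{equation}
\label{eq:gamma}
\gamma=z^T(Q_{\beta_1}-Q_{\beta_0})z=q_1(1-\lambda_0^2)+q_0(\lambda_1^2-1).
\end{equation}
The last two conditions are as follows.
\begin{itemize}
\item[(C4)] $\nu A_1^kg\ne0$ for $0\le k\le N$.
\item[(C5)] $\gamma\ne0$, and $(\lambda_0\lambda_1)^2$ is not a root of a nonzero polynomial of degree at most $N$ with coefficients in $\{-1,0,1\}$. In particular, $\lambda_0\lambda_1\ne0$.
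\end{itemize}

\begin{definition}
A problem is \emph{regular} if it satisfies (C1)--(C5). The set of regular problems is denoted by $\Theta^\reg$.
\end{definition}

Regularity is preserved by equivalence and by sign changes of rows of $D$. The conditions also make sense for complex quadruples with $M$ symmetric. They define a Zariski open set $\Theta_\C^\reg$, on which all the vectors, matrices and costs constructed above are rational functions without poles.

\begin{lemma}
\label{th:generic}
All problems outside a proper algebraic subset of $\Theta$ are regular. The same holds within the family of box-constrained problems.
\end{lemma}

\begin{proof}
Both families are parameterized by open subsets of vector spaces, and each condition says that some rational functions do not vanish. It suffices to satisfy each condition at one point where its terms are defined. Condition (C1) clearly holds generically in both families. The others involve only the first $m+1$ rows of $D$, which we take to be those of a box-constrained problem. Then $A_1=A$, $g=Be_m$, $c=e_1^TA$ and $\chi=e_1^Tg$. Up to a change of basis, every triple $(A,g,c)$ with $A$ invertible and $c\ne0$ arises in this way.

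Let $A$ have distinct positive eigenvalues $\mu_i$, and let $(A,g)$ be controllable. By \eqref{eq:nu} and the Cayley--Hamilton theorem, $\sum_{k\ge0}(\nu A^kg)t^k=\prod_i(1-\mu_it)^{-1}$, which gives (C4).

Since $(\nu,A)$ is observable and no nonzero power of $A$ is scalar, the rows $\nu A^{1-n}$, $\nu A^{n-1}$ and $\nu A^n$ are pairwise non-proportional. Choose $\hat z$ with:
\[
\nu A^{1-n}\hat z=1,\qquad \nu A^{n-1}\hat z=0,\qquad \nu A^n\hat z\ne0,
\]
and choose $\tau>0$ with $\tau^{2n-1}|\nu A^n\hat z|>2$. Perturb $\hat z$ slightly, keeping the first equation, so that $(A,\hat z)$ is controllable and $\nu A^{n-1}\hat z\ne0$. Define $c$ by $cA^k\hat z=0$ for $0\le k\le n-2$ and $cA^{n-1}\hat z=1$. Then $(c,A)$ is observable and $\hat z\notin\mathcal{G}$, so (C2) holds.

Replacing $(A,B)$ by $(\tau A,\tau B)$ multiplies $\lambda_0$ by $\tau^{2n-2}$ and $\lambda_1$ by $\tau^{2n-1}$. If the perturbation was small enough, we obtain $0<|\lambda_0|<1<|\lambda_1|$. As $q_0,q_1>0$, \eqref{eq:gamma} gives $\gamma>0$. A small change of $\tau$ avoids the finitely many values excluded in (C5).

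For (C3), choose $(A,g)$ with $e_1^T(t\Id-A)^{-1}g=t^{n-1}/\prod_i(t-\mu_i)$, where the $\mu_i$ are distinct primes. Then $\chi=1$ and:
\[
\det(t\Id-A_2)=\det(t\Id-A)\bigl(1+c(t\Id-A)^{-1}g\bigr)=t^n.
\]
Thus $A_2$ is nilpotent and (C3) holds.
\end{proof}

\begin{lemma}
\label{th:dim}
If $\theta$ is regular, then $[\theta]$ is an immersed submanifold of dimension $n^2+nm+m^2+h$.
\end{lemma}

\begin{proof}
The class is an orbit of the Lie group of tuples $(P,F,G,t,\Delta)$, which has dimension $n^2+nm+m^2+h+1$. If a tuple fixes $\theta$, then $P$ commutes with $A_1$ and with $z\nu$. Hence $z$ is an eigenvector of $P$, and controllability of $(A_1,z)$ makes $P$ scalar. Since $B$ is injective, $L$ is the same scalar. This scalar determines $t$ and $\Delta$, and every positive scalar occurs. So the stabilizer has dimension one.
\end{proof}

\subsection{Test patterns}

Let:
\begin{equation}
\label{eq:W}
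W=\left\lfloor\frac{N-n^2-3n}{64n}\right\rfloor,
\end{equation}
and assume that $W\ge2$. For $w\in\{0,1\}^{8W}$, write $\pi_w(\xi)=\sum_{j=0}^{8W-1}w_j\xi^j$. Let $\mathcal{W}$ consist of the words $I_1^{i+j}$ and $I_1^jII_1^i$, where $0\le i,j<n$ and $I$ is any letter.

A \emph{test family} consists of the $2^{8W}$ patterns:
\begin{equation}
\label{eq:test}
\alpha(w)=I_-\,I_1^k\,\rho\ (\beta_{w_0}\beta_*)(\beta_{w_1}\beta_*)\cdots(\beta_{w_{8W-1}}\beta_*)\ \sigma_*,
\end{equation}
where $k$ is chosen to make the length equal to $N$. We use two kinds of families.
\begin{itemize}
\item In the \emph{first kind}, $\beta_*=\sigma\rho$ with $\sigma\in\mathcal{W}$, and $\sigma_*$ is empty. We set $\xi=(\lambda_0\lambda_1\lambda_\sigma)^2$.
\item In the \emph{second kind}, $\beta_*$ is empty, and $\sigma_*$ is a word of length at most $n(n+1)$. We set $\xi=(\lambda_0\lambda_1)^2$.
\end{itemize}
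Since $\beta_*$ has length at most $4n-3$, \eqref{eq:W} ensures that $k\ge0$. The set $\mathcal{A}$ of all test patterns is finite and does not depend on $\theta$.

Let $\theta\in\Theta_\C^\reg$. After its first stage, a test pattern $\alpha$ is a block. Hence the trajectories that follow $\alpha$ from $x_0=0$ form a line. Let $\zeta^\alpha$ be the one with $d_m\zeta_0^\alpha=1$, and let $J_\alpha=\sum_{i<N}(\zeta_i^\alpha)^TM\zeta_i^\alpha$ be its cost.

Along $\zeta^{\alpha(w)}$, the state after $I_-I_1^k\rho$ is $az$, where $a=\nu A_1^kg\ne0$. The state entering the block $\beta_{w_j}$ is a multiple of $z$ that does not depend on $w$, and the square of its coefficient is $a^2\xi^j$. The state leaving that block does not depend on $w$ either. Therefore:
\begin{equation}
\label{eq:J}
J_{\alpha(w)}=a^2\gamma\,\bigl(\varphi+\pi_w(\xi)\bigr),\qquad
\varphi=\frac{J_{\alpha(0)}}{a^2\gamma}=\frac{J_{\alpha(0)}}{J_{\alpha(1,0,\dots,0)}-J_{\alpha(0)}}.
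\end{equation}

Let $\mathcal{I}(\theta)$ be the list of the numbers $\lambda_\sigma$, for $\sigma\in\mathcal{W}$, and of the numbers $\varphi$, for all families of the second kind. Its entries are traces of the matrices $\Phi_{\sigma\rho}$ or ratios of costs, so they are unchanged by equivalence and by sign changes of rows of $D$. The converse also holds. Its first step is the classical recovery of a realization from Markov parameters \cite{ho}.

\begin{proposition}
\label{th:complete}
If $\theta,\theta'\in\Theta^\reg$ and $\mathcal{I}(\theta)=\mathcal{I}(\theta')$, then $\theta$ becomes equivalent to $\theta'$ after changing the signs of some rows of $D$.
\end{proposition}

\begin{proof}
\emph{Dynamics.} Let $\mathcal{C}$ have columns $A_1^jz$ and let $\mathcal{O}$ have rows $\nu A_1^i$, for $0\le i,j<n$. Both are invertible by Lemma \ref{th:reset}. For each letter $I$, the entries of $\mathcal{O}\mathcal{C}$ and $\mathcal{O}\Phi_I\mathcal{C}$ belong to $\mathcal{I}(\theta)$. So $\mathcal{I}(\theta)$ determines $\mathcal{C}^{-1}\Phi_I\mathcal{C}$. After a change of state coordinates, we may assume that $\Phi_I=\Phi_I'$ for every letter $I$.

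Let $Z_I=\bigcap_{i\in I}\ker d_i$. Since any $m+1$ rows of $D$ are independent, passing to annihilators shows that:
\begin{equation}
\label{eq:sums}
\sum_IZ_I=\R^{n+m},\qquad \sum_{I\ni i}Z_I=\ker d_i.
\end{equation}
The map $\iota(x,u)=(x,Ax+Bu)$ is injective and takes $Z_I$ onto the graph of $\Phi_I$. The same is true for $\theta'$, so $\iota$ and $\iota'$ have the same image. The map $L=(\iota')^{-1}\iota$ preserves both the state and the next state. It is thus an isomorphism from $(A,B)$ to $(A',B')$ as in Definition \ref{def:equiv}, with $P=\Id$.

\emph{Constraints.} The map $L$ takes $Z_I$ onto $Z_I'$ and hence, by \eqref{eq:sums}, $\ker d_i$ onto $\ker d_i'$. After applying $L$ and multiplying the rows of $D$ by nonzero scalars, we may assume that $(A,B,D)=(A',B',D')$.

\emph{Cost.} Let $\hat M=M/\gamma-M'/\gamma'$, and let $\hat Q_\beta$ and $\hat J_\alpha$ be the costs computed with $\hat M$. By \eqref{eq:J}, $\hat J_{\alpha(0)}=0$ for every family of the second kind. If two such families have tails $\sigma_*$ of equal length, their trajectories $\zeta^{\alpha(0)}$ agree up to the tail and enter it at a nonzero multiple of $z$. Hence $z^T\hat Q_{\sigma_*}z$ depends only on the length of $\sigma_*$.

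Let $\bar n=n(n+1)/2$, and take $\sigma_*=I_1^j\sigma$, where $j<\bar n$ and $\sigma$ is a word of length $\ell\le\bar n+1$. We find that $(A_1^jz)^T\hat Q_\sigma(A_1^jz)$ depends only on $j$ and $\ell$. In an eigenbasis of $A_1$, the matrix $(A_1^jz)(A_1^jz)^T$ has entries $z_iz_l(\mu_i\mu_l)^j$, and all $z_i$ are nonzero. By (C3) and the Vandermonde determinant, these $\bar n$ matrices span the symmetric matrices. Thus $\hat Q_\sigma=\Pi_\ell$ depends only on $\ell$.

Let $\mathcal{L}_i(X)=A_i^TXA_i$ act on symmetric matrices. Comparing the words $I_i^{\ell+1}$ and $I_i^\ell$ for $i=1,2$ gives:
\[
\mathcal{L}_1^\ell(\Pi_1)=\Pi_{\ell+1}-\Pi_\ell=\mathcal{L}_2^\ell(\Pi_1),\qquad 0\le\ell\le\bar n.
\]
If $\psi$ is the characteristic polynomial of $\mathcal{L}_1$, then $\psi(\mathcal{L}_2)\Pi_1=\psi(\mathcal{L}_1)\Pi_1=0$. By (C3), $\psi(\mathcal{L}_2)$ is invertible, so $\Pi_1=0$. In other words, the form $\hat M$ vanishes on every $Z_I$.

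Extend $d_1,\dots,d_{m+2}$ to a basis of the row vectors. Any two vectors of the dual basis lie in a common $Z_I$ with $I\subset\{1,\dots,m+2\}$. Hence $\hat M=0$. So $M'$ is a multiple of $M$, and the factor is positive because both are positive definite.
\end{proof}

\section{The cost of privacy beyond isomorphism}
\label{sec:limits}

\subsection{Hiding everything}

We first show that large affine protocols can be private. The construction evaluates the explicit solution of \eqref{eq:mpc} through a masked table. It is a real-valued version of a standard idea in secure computation (see, e.g., the one-time truth tables of \cite{ishai}).

Number the constraints in \eqref{eq:mpc} from $1$ to $hN$. Let $\alpha$ be a set of constraints that are linearly independent as functions of the inputs. Imposing them as equalities and dropping the others gives a minimizer and multipliers that are linear in $p$. Let $\Gamma_\alpha p$ be the first input of this minimizer. Let $\ell_{\alpha,j}(p)$ be the multiplier of constraint $j$ if $j\in\alpha$, and its slack otherwise. The functional $\ell_{\alpha,j}$ is nonzero, since it depends on the $j$th bound. For the remaining sets $\alpha$, let $\Gamma_\alpha=0$ and let $\ell_{\alpha,j}$ be any nonzero functional.

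\begin{algorithm}[H]
\caption{Masked table, with parameter $\tau>0$}
\label{alg}
\begin{algorithmic}[1]
\STATE Plant: For all $\alpha$ and $j$, draw $t_{\alpha,j}$ with a uniform sign and with $\log|t_{\alpha,j}|$ uniform on $[-\tau,\tau]$, and draw $\omega_\alpha$ uniform on $[-\tau,\tau]^m$, all independently;
\STATE Plant: Send $y_{\alpha,j}=t_{\alpha,j}\ell_{\alpha,j}(p)$ and $y_\alpha=\Gamma_\alpha p+\omega_\alpha$;
\STATE Cloud: For each $\alpha$ and each $e\in\{-1,1\}^{hN}$, return $(y_\alpha,1)$ if $\operatorname{sign}y_{\alpha,j}=e_j$ for all $j$, and $(0,0)$ otherwise;
\STATE Plant: For each independent $\alpha$, read the reply $(r_\alpha,r_\alpha')$ indexed by $e_j=\operatorname{sign}t_{\alpha,j}$;
\STATE Plant: Output the sum of $r_\alpha-r_\alpha'\omega_\alpha$ over the independent $\alpha$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:upper}
The cloud map of Algorithm \ref{alg} has one round and size at most $2(m+1)4^{hN}$. It does not depend on $\theta$, and it serves every $\theta\in\Theta$ with one key. Moreover, there is a distribution $\mathcal{D}_\tau$, independent of $\theta$ and $p$, with the following property. For every $\theta$ and almost every feasible $p$, the distribution of the message is within total variation distance $C(\theta,p)/\tau$ of $\mathcal{D}_\tau$, where $C(\theta,p)$ is finite and independent of $\tau$.
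\end{theorem}

\begin{proof}
The size is $2^{hN}(hN+m)+4^{hN}(m+1)$. Once the random choices are made, the plant's operations are affine.

Let $p$ be feasible, with all $\ell_{\alpha,j}(p)\ne0$. By Carath\'eodory's theorem, the multipliers of \eqref{eq:mpc} can be supported on an independent set $\alpha$. Then $\ell_{\alpha,j}(p)>0$ for all $j$, and $\kappa_\theta(p)=\Gamma_\alpha p$. Any independent set satisfying these inequalities is the active set of the unique minimizer, so there is only one. It contributes $\Gamma_\alpha p$ to the output, and the others contribute zero.

Let $\mathcal{D}_\tau$ be the joint distribution of all $t_{\alpha,j}$ and $\omega_\alpha$. The message differs from these variables by sign changes and by shifts of $\log|t_{\alpha,j}|$ and $\omega_\alpha$. Shifting a uniform distribution on $[-\tau,\tau]$ by $r$ moves it by at most $|r|/(2\tau)$ in total variation. So we may take $2C(\theta,p)=\sum_{\alpha,j}\bigl|\log|\ell_{\alpha,j}(p)|\bigr|+\sum_\alpha\|\Gamma_\alpha p\|_1$.
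\end{proof}

\subsection{Bounding privacy}

\subsubsection{Preliminaries: gains and their linear spans}

We begin by showing that the numbers $1/J_\alpha$ are gains of the control law. Let $\dot p$ be the direction in the space of online data that changes $\eta_0^*$ by $M^{-1}d_m^T$ and leaves everything else fixed.

\begin{lemma}
\label{th:region}
Let $\theta\in\Theta^\reg$ and $\alpha\in\mathcal{A}$. There is a nonempty open set of feasible online data on which $\kappa_\theta(p)=\Gamma_\alpha p$. Moreover:
\[
d_m\begin{bmatrix}0\\ \Gamma_\alpha\dot p\end{bmatrix}=\frac1{J_\alpha}.
\]
\end{lemma}

\begin{proof}
The pattern $\alpha=(S_0,\dots,S_{N-1})$ imposes $Nm-1$ equations on $Nm$ inputs and leaves a line, so these equations are independent. Take $x_0=0$ and $\eta_k^*=M^{-1}\sum_{i\in S_k}d_i^T$. Set the bounds of the constraints in $\alpha$ to $0$ and all other bounds to $1$. The zero trajectory satisfies the optimality conditions, with multiplier $2$ on each constraint in $\alpha$ and slack $1$ on the others. So all $\ell_{\alpha,j}$ are positive near this $p$, which proves the first claim.

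Moving $p$ by $\dot p$ adds $-2d_m\eta_0$ and a constant to the objective. The equality-constrained minimizer therefore moves by $t\zeta^\alpha$, where $t$ minimizes $t^2J_\alpha-2t$. Thus $t=1/J_\alpha$. The second claim follows because $\zeta^\alpha$ starts from the zero state and $d_m\zeta_0^\alpha=1$.
\end{proof}

\begin{lemma}
\label{th:span}
Let $f$ have $T$ rounds and size $s$. There are finitely many subspaces $\Lambda\subset\R^{\mathcal{A}}$, each of dimension at most $Ks^{2T}$, such that for every $\theta\in\U_K(f)\cap\Theta^\reg$ the vector $(1/J_\alpha)_{\alpha\in\mathcal{A}}$ lies in one of them.
\end{lemma}

\begin{proof}
Replace each $f_t$ in \eqref{eq:protocol} by an affine map with linear part $U_t$. The output becomes affine in $p$. By induction on the rounds, its linear part is a polynomial of degree at most one in the entries of each $U_t$, with coefficients that depend only on the key. Each $U_t$ has at most $s^2/4$ entries. Hence the vector $\mathbf{m}(U)$ of all such monomials in $U=(U_1,\dots,U_T)$ has length at most $(1+s^2/4)^T\le s^{2T}$.

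Fix $\theta\in\U_K(f)\cap\Theta^\reg$ and its $K$ keys. At almost every point of the open set in Lemma \ref{th:region}, $\Gamma_\alpha p$ equals one of the finitely many affine maps obtained by choosing a key and a piece of each $f_t$. Distinct affine maps agree only on a null set, so one of these maps equals $\Gamma_\alpha p$ identically. Let $i_\alpha$ be its key and let $U^\alpha$ be the linear parts of its pieces. Since $d_m$ and $\dot p$ do not depend on $\alpha$, Lemma \ref{th:region} gives:
\[
1/J_\alpha=\langle\mathbf{c}_{i_\alpha},\mathbf{m}(U^\alpha)\rangle,\qquad\alpha\in\mathcal{A},
\]
for vectors $\mathbf{c}_1,\dots,\mathbf{c}_K$ that depend only on $\theta$ and the keys. For a fixed assignment $\alpha\mapsto(i_\alpha,U^\alpha)$, the right-hand side is a linear function of $(\mathbf{c}_1,\dots,\mathbf{c}_K)$. Let $\Lambda$ be its image. There are only finitely many assignments.
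\end{proof}

The next lemma is the core of the lower bound. The curve in it will be chosen, in effect, by the designer of the protocol. The estimate must therefore hold for all curves, including those on which many of the denominators have common zeros.

\begin{lemma}
\label{th:curve}
Let $V$ be a smooth irreducible projective curve over $\C$, and let $W\ge2$. Let $\xi$ and $\varphi$ be rational functions on $V$, with $\xi$ nonconstant. Suppose that none of the functions $R_w=\varphi+\pi_w(\xi)$, $w\in\{0,1\}^{8W}$, is identically zero. Then the functions $1/R_w$ span a complex vector space of dimension at least $2^{W-2}$.
\end{lemma}

\begin{proof}
Write $\ord_v$ for the order of vanishing at $v\in V$. Counted with multiplicity, $\xi$ takes every value, including $\infty$, exactly $\deg\xi\ge1$ times. Let $o_v=\min\{0,(8W-1)\ord_v\xi\}$. A \emph{level} is a pair $(v,j)$, where $j>o_v$ is an integer. We associate with it the set:
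\[
X_{v,j}=\{w:\ord_vR_w\ge j\}.
\]
Since $\sum_v\ord_vR_w=0$, the number of levels whose set contains a given $w$ is:
\begin{equation}
\label{eq:total}
\sum_v\max\{0,\ord_vR_w-o_v\}\ \ge\ -\sum_vo_v\ =\ (8W-1)\deg\xi.
\end{equation}
Give $\{0,1\}^{8W}$ the uniform distribution, and call a level \emph{heavy} if $\Pr(X_{v,j})\ge2^{1-W}$. We claim that:
\begin{equation}
\label{eq:heavy}
\sum_{(v,j)\text{ heavy}}\Pr(X_{v,j})\le4(W-1)\deg\xi.
\end{equation}
Note that $w,w'\in X_{v,j}$ implies $\ord_v(\pi_w(\xi)-\pi_{w'}(\xi))\ge j$. We distinguish three types of points.

\emph{Zeros of $\xi$.} Let $e=\ord_v\xi>0$, so that $o_v=0$. The order of $\pi_w(\xi)-\pi_{w'}(\xi)$ is $ek$, where $k$ is the first index at which $w$ and $w'$ differ. If $j>(W-1)e$, all elements of $X_{v,j}$ share their first $W$ bits, and the level is not heavy. So the zeros of $\xi$ carry at most $(W-1)\deg\xi$ heavy levels.

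\emph{Poles of $\xi$.} Let $e=-\ord_v\xi>0$. The order of the difference is now $o_v+e(8W-1-k)$, where $k$ is the last index at which $w$ and $w'$ differ. If $j>o_v+(W-1)e$, all elements of $X_{v,j}$ share their last $W$ bits. So the poles also carry at most $(W-1)\deg\xi$ heavy levels.

\emph{Other points.} Let $\ord_v\xi=0$ and $j\ge1$. We may assume that $\varphi$ has no pole at $v$, since otherwise $X_{v,j}$ is empty. We work in the ring of functions without a pole at $v$, modulo those of order at least $j$. In this ring, $\xi$ is a unit. Let $u$ and $u'$ be independent and uniform on $\{0,1\}^W$, and let $\mu$ be the distribution of $\pi_u(\xi)=\sum_{i<W}u_i\xi^i$ in this ring.

Condition on all bits of $w$ except the first $2W$. The event $X_{v,j}$ then has the form $\pi_u(\xi)+\xi^W\pi_{u'}(\xi)=r$ for a fixed $r$. The map $y\mapsto\xi^{-W}(r-y)$ is a bijection of the ring, so the Cauchy--Schwarz inequality bounds the conditional probability by:
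\[
\sum_y\mu(y)\,\mu\bigl(\xi^{-W}(r-y)\bigr)\le\sum_y\mu(y)^2=2^{-W}+P_{v,j},
\]
where:
\[
P_{v,j}=\Pr\bigl(u\ne u'\text{ and }\ord_v(\pi_u(\xi)-\pi_{u'}(\xi))\ge j\bigr).
\]
For a heavy level, $2^{-W}\le\Pr(X_{v,j})/2$, and hence $\Pr(X_{v,j})\le2P_{v,j}$. If $u\ne u'$, the polynomial $\pi_u-\pi_{u'}$ is nonzero and has degree at most $W-1$. Its composition with $\xi$ has at most $(W-1)\deg\xi$ zeros, counted with multiplicity. Thus the sum of $P_{v,j}$ over all levels at these points is at most $(W-1)\deg\xi$, and they contribute at most $2(W-1)\deg\xi$ to \eqref{eq:heavy}. This proves the claim.

The left-hand side of \eqref{eq:heavy} is the expected number of heavy levels whose set contains $w$. Since $4(W-1)<(8W-1)/2$, Markov's inequality and \eqref{eq:total} show that at least half of the strings $w$ belong to the set of some level that is not heavy.

Pick such a string $w^1$ and such a level $(v_1,j_1)$, discard all of $X_{v_1,j_1}$, and repeat with the remaining such strings. Each step discards a set of probability less than $2^{1-W}$, so we obtain at least $2^{W-2}$ strings $w^1,w^2,\dots$. They satisfy:
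\[
\ord_{v_i}R_{w^i}\ge j_i>\ord_{v_i}R_{w^l}\qquad\text{for all }l>i.
\]
Thus $1/R_{w^i}$ has strictly smaller order at $v_i$ than every later $1/R_{w^l}$, and it is not a linear combination of them. These functions are therefore linearly independent.
\end{proof}

\subsubsection{Main results}

Recall that $n\ge2$, $m\le n$ and $h\ge m+2$, and that regular problems are generic by Lemma \ref{th:generic}.

\begin{theorem}
\label{th:main}
Let $f$ be a cloud map with $T$ rounds and size $s$, and suppose that:
\begin{equation}
\label{eq:small}
2T\log_2s+\log_2K\le\frac{N}{64n}-n-2.
\end{equation}
Then $\U_K(f)\cap\Theta^\reg$ is a union of finitely many equivalence classes. In particular, if it is nonempty, its dimension is $n^2+nm+m^2+h$, which is the dimension attained by the protocol \eqref{eq:iso}.
\end{theorem}

\begin{proof}
By \eqref{eq:W}, we have $W-2>N/(64n)-(n+3)/64-3\ge N/(64n)-n-2$. Hence \eqref{eq:small} gives $Ks^{2T}<2^{W-2}$ and, in particular, $W\ge2$.

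Fix one of the subspaces $\Lambda$ from Lemma \ref{th:span}, and consider the quasi-affine algebraic set:
\[
Y=\bigl\{\theta\in\Theta_\C^\reg:\ J_\alpha\ne0\text{ for all }\alpha\in\mathcal{A},\ \ (1/J_\alpha)_{\alpha\in\mathcal{A}}\in\Lambda\otimes\C\bigr\}.
\]
We show that $\mathcal{I}$ is constant on every irreducible curve in $Y$. Let $V$ be the smooth projective model of such a curve. On $V$, the functions $1/J_\alpha$ span a space of dimension at most $\dim\Lambda<2^{W-2}$. Within one test family, the factor $a^2\gamma$ in \eqref{eq:J} is nonzero and does not depend on $w$. So, for each family:
\begin{equation}
\label{eq:lowspan}
\dim\operatorname{span}\left\{\frac1{\varphi+\pi_w(\xi)}:\ w\in\{0,1\}^{8W}\right\}<2^{W-2}.
\end{equation}
By Lemma \ref{th:curve}, $\xi$ is constant on $V$ for every family. The families of the second kind show that $(\lambda_0\lambda_1)^2$ is a nonzero constant. Those of the first kind then show that $\lambda_\sigma^2$ is constant for each $\sigma\in\mathcal{W}$. As $V$ is irreducible, $\lambda_\sigma$ is constant.

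For a family of the second kind, the $\pi_w(\xi)$ are $2^{8W}$ distinct constants, by (C5). If $\varphi$ were nonconstant, the functions in \eqref{eq:lowspan} would have disjoint nonempty sets of poles and would be linearly independent. This is impossible, so $\varphi$ is constant too.

Any two points of an irreducible variety lie on an irreducible curve in it \cite[\S6]{mumford}. Hence $\mathcal{I}$ is constant on each of the finitely many irreducible components of $Y$. By Lemma \ref{th:span}, finitely many sets $Y$ cover $\U_K(f)\cap\Theta^\reg$, so $\mathcal{I}$ takes finitely many values there. By Proposition \ref{th:complete}, each value corresponds to at most $2^h$ classes. Finally, $\U_K(f)\cap\Theta^\reg$ is a union of classes by \eqref{eq:iso}, and Lemma \ref{th:dim} gives the dimension.
\end{proof}

Fix $n$, $m$ and $h$, and suppose that a protocol leaves the cloud uncertain among infinitely many regular classes. If $T$ and $K$ are bounded, it must have size $2^{\Omega(N)}$, which matches Theorem \ref{th:upper} up to the constant in the exponent. If $s$ and $K$ are polynomial in $N$, it needs $\Omega(N/\log N)$ rounds per sample. If $s$ is polynomial and $T$ is bounded, the plant must make $\Omega(N)$ binary decisions per sample in the worst case.

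The finite list cannot be replaced by a single class, since the plant can ask the cloud to solve several unrelated problems in parallel.

\begin{remark}
\label{rem:variants}
Two variations of \eqref{eq:mpc} are also covered. First, the problem may have further constraints with online bounds, such as the lower bounds of a box. These are given slack $1$ in Lemma \ref{th:region}, and the same proof confines the regular quadruple $(A,B,M,D)$ to finitely many classes.

Second, if $D$ has full row rank, the bounds may be fixed at some $\bar b$, provided that a forecast of an additive disturbance in the dynamics is part of the online data. Indeed, translating $\eta_k$ by $D^\dagger(\bar b-b_k)$, where $D^\dagger$ is a right inverse, turns \eqref{eq:mpc} into a problem of this type. The translation is affine in $p$ and can be absorbed into the keys.
\end{remark}

Theorem \ref{th:main} also has consequences for statistical notions of privacy. To avoid questions of measurability, we now take the pieces of $f$ to be used on polyhedral sets. Then $f$ is described by finitely many real numbers, and $\theta\in\U_K(f)$ is a semialgebraic condition on them.

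\begin{corollary}
\label{th:dp}
Suppose that, for each $\theta\in\Theta^\reg$, the plant draws a random cloud map that serves $\theta$ with $K$ keys and satisfies \eqref{eq:small}. Fix $\theta\in\Theta^\reg$. For all $\theta'\in\Theta^\reg$ outside countably many classes, the distributions of the cloud map under $\theta$ and $\theta'$ are mutually singular. Hence the handshake is not $(\varepsilon,\delta)$-differentially private for the adjacency relation $\|\theta-\theta'\|\le r$, for any $r>0$, $\varepsilon<\infty$ and $\delta<1$.
\end{corollary}

\begin{proof}
Under $\theta$, consider the events $[\theta']\subset\U_K(f)$, one for each regular class. If uncountably many had positive probability, an infinite sequence of them would have probabilities bounded away from zero. With positive probability, infinitely many would then occur together, contradicting Theorem \ref{th:main}. So, outside countably many classes, the event $\theta'\in\U_K(f)$ has probability $0$ under $\theta$ and probability $1$ under $\theta'$. By Lemma \ref{th:dim}, each class is a null set in $\Theta$, so there are such $\theta'$ arbitrarily close to $\theta$. Differential privacy applied to this event would give $1\le e^\varepsilon\cdot0+\delta$.
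\end{proof}

\section{Side knowledge}

In practice, the cloud may know that $\theta$ belongs to some set $\mathcal{S}\subset\Theta$. By Theorem \ref{th:main}, what this knowledge reveals against isomorphisms and rescalings, it also reveals against every small protocol, up to a finite list.

\begin{corollary}
\label{th:side}
Let $f$ satisfy \eqref{eq:small}. Any function on $\mathcal{S}\cap\Theta^\reg$ that takes equal values on equivalent problems takes finitely many values on $\U_K(f)\cap\mathcal{S}\cap\Theta^\reg$. In particular, among regular problems:
\begin{enumerate}
\item if the cloud knows that the problem is box-constrained, or that $M$ has no cross terms between states and inputs, then $f$ determines the similarity class of $A$, and hence the poles, up to finitely many alternatives;
\item if the cloud knows $(A,B)$, then $f$ determines $(M,D)$ up to symmetries of $(A,B)$, rescalings and finitely many alternatives.
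\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{th:main}. For (1), write $M_{uu}$ and $M_{ux}$ for the input and cross blocks of $M$. An equivalence conjugates both $A_1$ and $A-BM_{uu}^{-1}M_{ux}$ by $P$. The former equals $A$ for a box-constrained problem. The latter equals $A$ when $M_{ux}=0$, which is the observation behind the attack in \cite[Theorem 1]{HSSM}. For (2), an isomorphism between two problems with the same dynamics is, by definition, a symmetry of those dynamics.
\end{proof}

Part (2) corresponds to the third scenario of \cite{ST}, where symmetries are used because the dynamics are public. It shows that no protocol satisfying \eqref{eq:small} hides an additional continuous parameter of a regular cost and constraint matrix.

\section{Conclusion}

In this paper, we studied exact affine protocols for constrained linear-quadratic control with online references and bounds. For generic problems with $n\ge2$, $m\le n$ and $h\ge m+2$, every protocol below an exponential threshold reveals the dynamics, cost and constraint matrices up to isomorphism, rescaling and a finite list. A protocol of exponential size statistically hides them, together with the online data. The leakage of the isomorphism method of \cite{ST} is therefore shared by every small protocol in this model.

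Three questions remain open. Our test patterns use constraints that involve the state, and they rely on online bounds or disturbances, so problems with only fixed input bounds are not covered. The lower bound concerns the matrices, and we do not know how much a small protocol must reveal about the trajectory. Finally, the proof uses exactness in an essential way, and it does not determine how much statistical privacy can be gained by accepting a small error in the input.

\begin{thebibliography}{99}

\bibitem{AFK}
M.~Abadi, J.~Feigenbaum, and J.~Kilian.
On hiding information from an oracle.
\emph{J. Comput. System Sci.}, 39(1):21--50, 1989.

\bibitem{alexandru}
A.~B. Alexandru, M.~Morari, and G.~J. Pappas.
Cloud-based MPC with encrypted data.
arXiv:1803.09891, 2018.

\bibitem{bemporad}
A.~Bemporad, M.~Morari, V.~Dua, and E.~N. Pistikopoulos.
The explicit linear quadratic regulator for constrained systems.
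\emph{Automatica}, 38(1):3--20, 2002.

\bibitem{binfet}
P.~Binfet, N.~Schl\"uter, and M.~Schulze Darup.
On the security of randomly transformed quadratic programs for privacy-preserving cloud-based control.
In \emph{IEEE Conference on Decision and Control}, 2023.

\bibitem{dreier}
J.~Dreier and F.~Kerschbaum.
Practical secure and efficient multiparty linear programming based on problem transformation.
Cryptology ePrint Archive, Paper 2011/108, 2011.

\bibitem{hayati}
H.~Hayati, N.~van de Wouw, and C.~Murguia.
Privacy in cloud computing through immersion-based coding.
arXiv:2403.04485, 2024.

\bibitem{ho}
B.~L. Ho and R.~E. Kalman.
Effective construction of linear state-variable models from input/output functions.
\emph{Regelungstechnik}, 14:545--548, 1966.

\bibitem{HSSM}
T.~Hosseinalizadeh, N.~Schl\"uter, M.~Schulze Darup, and N.~Monshizadeh.
Privacy analysis of affine transformations in cloud-based MPC: Vulnerability to side-knowledge.
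arXiv:2401.05835, 2024.

\bibitem{ishai}
Y.~Ishai, E.~Kushilevitz, S.~Meldgaard, C.~Orlandi, and A.~Paskin-Cherniavsky.
On the power of correlated randomness in secure computation.
In \emph{Theory of Cryptography Conference}, 2013.

\bibitem{laud}
P.~Laud and A.~Pankova.
On the (im)possibility of privately outsourcing linear programming.
In \emph{ACM Cloud Computing Security Workshop}, 2013.

\bibitem{mumford}
D.~Mumford.
\emph{Abelian Varieties}.
Oxford University Press, 1970.

\bibitem{raz}
R.~Raz.
Elusive functions and lower bounds for arithmetic circuits.
\emph{Theory of Computing}, 6:135--177, 2010.

\bibitem{schluter}
N.~Schl\"uter, P.~Binfet, and M.~Schulze Darup.
Cryptanalysis of random affine transformations for encrypted control.
arXiv:2304.06582, 2023.

\bibitem{shoup}
V.~Shoup and R.~Smolensky.
Lower bounds for polynomial evaluation and interpolation problems.
\emph{Computational Complexity}, 6(4):301--311, 1996/97.

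\bibitem{ST}
A.~Sultangazin and P.~Tabuada.
Symmetries and isomorphisms for privacy in control over the cloud.
arXiv:1906.07460, 2019.

\bibitem{weeraddana}
P.~C. Weeraddana, G.~Athanasiou, C.~Fischione, and J.~S. Baras.
Per-se privacy preserving solution methods based on optimization.
In \emph{IEEE Conference on Decision and Control}, 2013.

\bibitem{zhang}
K.~Zhang, Z.~Li, Y.~Wang, and N.~Li.
Privacy-preserving nonlinear cloud-based model predictive control via affine masking.
arXiv:2112.10625, 2021.

\end{thebibliography}

\end{document}
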